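# The Lifetime of Emergence in Random Noisy Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang bounded from below the probability that an abstract discrete-time Cucker–Smale system with additive noise becomes nearly emergent once. We strengthen that bound and study how long nearly-emergence lasts. For small centred noise with sufficiently many moments, and initial states in an explicit basin, we find the exact order of the shortest lifetime over the class, for all structural exponents $\beta>0$, $0\le\gamma<1$, $\delta>0$. When the noise is isotropic and $2(1-\gamma)/\beta>\max\{2,\delta\}$, we also find the optimal constant. For the Cucker–Mordecki flock with $0<\beta<1$, a small time step and Gaussian noise of effective size $\varepsilon$, the lifetime has exact order $\varepsilon^{2-4/\beta}(\ln\frac1\varepsilon)^{2-2/\beta}$ in probability.

## 1. Introduction

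Cucker and Smale [5] proved that a flock aligns under conditions on its initial state alone, and in [6] they extended the mechanism to abstract systems. Additive noise rules out exact alignment, so Cucker and Mordecki [4] estimated the probability that the velocities come within a distance $\nu$ of each other. Shang [12, Theorem 1] extended this to the abstract setting. He showed that $\nu$-nearly-emergence occurs within $T_0$ steps with probability at least $F(\mathcal H_0\nu)^{T_0}$, where $F$ is the distribution function of the size of the noise.

Later work has mostly concerned other regimes. Ha, Lee and Levy [8] bound the velocity fluctuations when the communication rate is bounded below. Flocking under other noise mechanisms is studied in [3, 10, 13]. Closest to our question, Ahni, Jabir and Tugaut [1] add friction and a confining potential and obtain exit times of size $e^{c/\varepsilon^2}$. Diffusions whose restoring force weakens at a prescribed rate are treated in [7].

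We start from the observation that the bounds of [4, 12] concern a single visit to the nearly emergent set. Without confinement, the noise slowly disperses the population. Dispersion weakens the interaction, and the fluctuations then grow. We know of no earlier estimate of the resulting lifetime. Our results are as follows.

* Theorem 1 contains Shang's probability bound, for every noise law and under weaker hypotheses. For centred noise of finite variance it gives a probability tending to one as the time step tends to zero, whereas $F(\mathcal H_0\nu)^{T_0}$ tends to zero unless $F(\mathcal H_0\nu)=1$.
* Theorem 2, the main result, shows that under small centred noise with enough moments the population stays nearly emergent at *every* step of a long explicit time interval.
* Theorem 3 shows that one system of the class, with Gaussian noise, attains the asymptotic bounds.
* Theorem 4 finds the order of the lifetime for the Gaussian flock of [4] when $0<\beta<1$ and the time step is small. It exceeds the worst case of the class by a power of the noise.

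Section 2 treats the abstract system, with the statements in Section 2.2. Section 3 treats flocks, and Section 4 concludes.

## 2. Discrete-time emergence

### 2.1 Model setup

Let $X$ be an inner product space. Let $\widetilde Y=Y^k/\triangle$ be the space of disagreements among $k$ agents, a Euclidean space of dimension $d\ge1$. All norms are written $|\cdot|$. The system of [12] is
$$
I(D):\qquad x[t+1]=x[t]+hJ(x[t],y[t]),\qquad y[t+1]=S(x[t])y[t]+hH[t].
$$
The $H[t]$ are i.i.d., and $F(s)=P(|H[t]|\le s)$. The maps $J:X\times\widetilde Y\to X$ and $S:X\to\mathrm{End}(\widetilde Y)$ are measurable and satisfy
$$
|J(x,y)|\le C(1+|x|)^\gamma|y|^\delta,\qquad |S(x)|\le1-\frac{hG}{(1+|x|)^\beta},\tag{1}
$$
with $C,G,\delta>0$, $\beta\ge0$ and $0\le\gamma<1$. We assume $0<h\le h_0<1/G$. Put $r_t=|y[t]|$ and $b=1+|x[0]|$, and fix $0<\nu<r_0$.

**Definition 1.** *The population is $\nu$-nearly emergent at step $t$ if $r_t\le\nu$. Given $T>0$, its lifetime is $\tau=\inf\{ht:\ ht\ge T,\ r_t>\nu\}$.*

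For $p\ge2$ we use the following hypothesis on the noise.

$(N_p)$: $H[t]=\sigma\xi_t$, where the $\xi_t$ are independent copies of a fixed vector $\xi$ with $E\xi=0$, $\operatorname{Cov}\xi\le I$ and $E|\xi|^p<\infty$.

The covariance bound is only a normalization. We write
$$
\varepsilon=\sigma\sqrt h,\qquad \ell=\ln(1/\varepsilon),\qquad \zeta_t=hH[t]=\varepsilon\sqrt h\,\xi_t .
$$
Limits are taken as $\varepsilon\to0$, uniformly in $h\le h_0$ and in $J,S$ satisfying (1). This covers both weak noise at a fixed step and fixed noise at a small step. All other data are fixed. They determine the constants in $\lesssim$ and $\asymp$ and the positive constants $c$, which may change from line to line. "W.h.p." means with probability $1-o(1)$. Finally, $N$ is a standard Gaussian vector in $\widetilde Y$, and $g_\delta=E|N|^\delta$.

### 2.2 Main results

We first define the quantities that govern entrance. Let
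$$
\kappa=\min\Big\{\delta,\frac{1-(1-h_0G)^\delta}{h_0G}\Big\},\qquad \Phi(u)=\int_b^u s^{-\beta-\gamma}\,ds .
$$
Then $\kappa\ge\min\{1,\delta\}$, and $\kappa\to\delta$ as $h_0\to0$. For $0<\theta\le1$ consider the condition
$$
(B_\theta):\qquad \frac{Cr_0^\delta}{\kappa\theta G}<\Phi(\infty),
$$
which always holds if $\beta+\gamma\le1$. Under $(B_\theta)$ put
$$
\bar u_\theta(r)=\Phi^{-1}\Big(\frac{C(r_0^\delta-r^\delta)}{\kappa\theta G}\Big),\qquad
\mathcal T_\theta=\frac1{\theta G}\int_\nu^{r_0}\bar u_\theta(r)^\beta\,\frac{dr}r .
$$

For the lifetime, let $\beta>0$ and put
$$
\Gamma=\frac{2(1-\gamma)}\beta,\qquad \Lambda=\max\{2,\delta,\Gamma\},\qquad \chi=1-\gamma-\frac{\beta\delta}2,\qquad U_A=\Big(\frac G{A\varepsilon^2\ell}\Big)^{1/\beta}\quad(A>0),
$$
$$
\mathcal L=\begin{cases}\varepsilon^{-\Gamma}\ell^{-(\Gamma-\delta)/2}&\text{if }\Gamma>\max\{2,\delta\},\\ \varepsilon^{-\delta}\ell&\text{if }\Gamma=\delta\ge2,\\ \varepsilon^{-\max\{2,\delta\}}&\text{otherwise.}\end{cases}
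$$
In the first case we also set
$$
U_*=U_{(\Gamma-2)/\nu^2},\qquad \mathcal L_*=\frac{(2G)^{\delta/2}\,U_*^{\chi}}{\chi\,C\,g_\delta\,\varepsilon^{\delta}},
$$
so that $\mathcal L_*$ is an explicit constant multiple of $\mathcal L$.

**Theorem 1.** *(a) Let the noise law be arbitrary, let $0<\theta<1$, and assume $(B_\theta)$. Then $\nu$-nearly-emergence occurs within $n=\lceil\mathcal T_\theta/h\rceil$ steps with probability at least $F\big((1-\theta)G\nu\,\bar u_\theta(0)^{-\beta}\big)^n$.*

*(b) Assume $(B_1)$ and $(N_p)$, and fix $T>\mathcal T_1$. Then $P(r_{\lceil T/h\rceil}>\nu)\lesssim\varepsilon^p$. If $\xi$ is sub-Gaussian, this probability is $\lesssim e^{-c/\varepsilon^2}$.*

**Theorem 2.** *Assume $\beta>0$, $(B_1)$, and $(N_p)$ with $p>\Lambda$. Fix $T>\mathcal T_1$ and $0<\theta<1$. The following hold with $c$ independent of $\theta$.*

*(a) $P(\tau\le\theta\mathcal L)\le c\theta+o(1)$.*

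*(b) If $\Gamma>\max\{2,\delta\}$ and $\operatorname{Cov}\xi=I$, then $P(\tau\le\theta\mathcal L_*)\to0$.*

*(c) For each fixed $\mu>0$ there is a constant $T_\mu$ such that, with probability at least $1-c\theta-o(1)$, we have $|x[t']-x[t]|\le\mu$ whenever $T_\mu\le ht\le ht'\le\theta\varepsilon^{-\delta}$.*

The *extremal system* has $X=\mathbb R$, $x[0]=b-1$, standard Gaussian $\xi$, and
$$
J(x,y)=C(1+|x|)^\gamma|y|^\delta,\qquad S(x)=\big(1-hG(1+|x|)^{-\beta}\big)I .
$$

**Theorem 3.** *Consider the extremal system with $\beta>0$. In (a)–(c) assume $(B_1)$ and fix $T>\mathcal T_1$.*

*(a) $E\tau\lesssim\mathcal L$.*

*(b) If $\Gamma>\max\{2,\delta\}$, then $\tau/\mathcal L_*\to1$ in probability.*

*(c) From any given step, the expected time until $x$ has moved by more than $\mu$ is $\lesssim\varepsilon^{-\delta}$.*

*(d) For fixed $T$, $P(r_t>\nu\text{ for all }t\le\lceil T/h\rceil)\gtrsim e^{-c/\varepsilon^2}$.*

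*(e) Let also $h\to0$, and take $\kappa=\delta$. Under $(B_1)$, the first time $ht$ with $r_t\le\nu$ tends to $\mathcal T_1$ in probability. If the inequality in $(B_1)$ is strictly reversed and $\nu$ is small enough, this time tends to infinity in probability.*

For example, if $\gamma=0$, $\delta=1$ and $0<\beta<1$, the shortest lifetime in the class has order $\varepsilon^{-2/\beta}\ell^{1/2-1/\beta}$.

**Remark 1.** Theorem 1(a) implies the first assertion of [12, Theorem 1], with $T_0$ rounded up to an integer. Write $q=\beta+\gamma$. The constants there are
$$
a=\frac{2C}G\max\{1,\delta^{-1}\}r_0^\delta,\qquad \mathcal H_0=\frac{2^{-\beta-1}G}{U_0^\beta},\qquad T_0=\frac{2U_0^\beta}{hG}\ln\frac{r_0}\nu ,
$$
where $U_0$ is the constant of [12]. Its three cases give, respectively:

* $U_0\ge2b$ and $U_0^{1-q}\ge2a$, if $q<1$;
* $U_0=b/(1-a)$, if $q=1$;
* $U_0-b=U_0/q$ and $aqU_0^{q-1}<1$, if $q>1$.

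In each case $\Phi(U_0)\ge(U_0-b)U_0^{-q}\ge a\ge 2Cr_0^\delta/(\kappa G)$. Hence $(B_{1/2})$ holds, $\bar u_{1/2}(0)\le U_0$ and $\mathcal T_{1/2}\le hT_0$. Our argument of $F$ is then at least $2^\beta\mathcal H_0\nu$. Only $h<1/G$ is required of the step.

**Remark 2.** The second assertion of [12, Theorem 1] keeps $x$ within distance $\mu$ for all later times with positive probability. This cannot hold as stated. For $J(x,y)=y$, $S=(1-hG)I$ and Gaussian noise, the increments $x[t+1]-x[t]=hy[t]$ are almost surely unbounded. Theorems 2(c) and 3(c) give the correct horizon.

**Remark 3.** When $\Lambda>2$, the moment threshold $\Lambda$ cannot be lowered. Fix $h$ and suppose $P(|\xi|>s)\gtrsim s^{-p'}$ for large $s$, with $p'<\Lambda$. A jump $|\zeta_t|>2\nu$ ends nearly-emergence, so $E\tau\lesssim\varepsilon^{-p'}=o(\mathcal L)$ for every system.

**Remark 4.** Requiring $J\in C^1$, as one may in [12], does not improve the bounds. In the extremal $J$, replace $|y|^\delta$ by $|y|^{\delta+2}/(|y|^2+\eta)$, and replace $(1+|x|)^\gamma$ by $e^{\gamma x}$ on the unvisited set $x<0$. Trajectories converge on finite horizons as $\eta\to0$. So the conclusions in probability persist if $\eta=\eta(\varepsilon,h)$ is small enough.

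### 2.3 Proof of Theorem 1

Define
$$
u_0=b,\qquad u_{t+1}=u_t+hCu_t^\gamma r_t^\delta,\qquad \lambda_t=Gu_t^{-\beta}.\tag{2}
$$
By (1) and induction, $1+|x[t]|\le u_t$ and $|S(x[t])|\le1-h\lambda_t$. Also $|x[t']-x[t]|\le u_{t'}-u_t$ for $t\le t'$.

With $S_t=S(x[t])$, split $y[t]=D_t+Z_t$, where
$$
D_0=y[0],\quad D_{t+1}=S_tD_t,\qquad Z_0=0,\quad Z_{t+1}=S_tZ_t+\zeta_t.\tag{3}
$$
This splitting can also be started at a stopping time.

Call a process $Z$ of the form (3) *$\lambda$-damped* if the operators $S_t$ are determined by the past and $|S_t|\le1-h\lambda$ for all $t$. The *$\lambda$-damped version* of $Z$ is obtained by replacing $S_t$ by $0$ whenever this inequality fails. It agrees with $Z$ up to and including the first step at which the inequality fails.

The first proposition is a perturbed discrete form of the Lyapunov argument of Ha and Liu [9].

**Proposition 1.** *Assume $(B_\theta)$. Let $P_0=r_0$ and $P_{t+1}=(1-\theta h\lambda_t)P_t$. Suppose $r_t\le P_t+\eta$ for $t<n$, where $\eta\ge0$. Suppose also that*
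$$
\omega:=Chn\max_{0\le s\le r_0}\big((s+\eta)^\delta-s^\delta\big)<\Phi(\infty)-\Phi(\bar u_\theta(0)).
$$
*Put $\bar u_{\theta,\omega}(r)=\Phi^{-1}(\Phi(\bar u_\theta(r))+\omega)$. Then, for $t\le n$,*
$$
u_t\le\bar u_{\theta,\omega}(P_t),\qquad ht\le\frac1{\theta G}\int_{P_t}^{r_0}\bar u_{\theta,\omega}(r)^\beta\,\frac{dr}r .
$$

**Proof.** For $0\le s\le h_0G$ we have $1-(1-s)^\delta\ge\kappa s$, by convexity if $\delta\le1$ and by concavity if $\delta>1$. Since $\Phi$ is concave,
$$
\Phi(u_{t+1})-\Phi(u_t)\le hCu_t^{-\beta}r_t^\delta\le\frac{C(P_t^\delta-P_{t+1}^\delta)}{\kappa\theta G}+\frac\omega n .
$$
Summing gives the first claim. For the second, sum the identity $h=(P_t-P_{t+1})u_t^\beta/(\theta GP_t)$ and use that $\bar u_{\theta,\omega}(r)^\beta/r$ decreases in $r$. $\square$

**Proposition 2.** *Assume $(N_p)$. Let $2\le q\le p$, $0<h\lambda\le1$ and $|z|\le(1-h\lambda)|y|$. Then, with $c$ independent of $\lambda$,*
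$$
E|z+\zeta_0|^q\le(1-h\lambda/2)|y|^q+ch\lambda(\varepsilon^2/\lambda)^{q/2}.
$$

**Proof.** Taylor's formula and $E\zeta_0=0$ bound the left side by $|z|^q+c|z|^{q-2}h\varepsilon^2+c(h\varepsilon^2)^{q/2}$. Write $h\varepsilon^2=h\lambda\cdot\varepsilon^2/\lambda$, use $|z|^q\le(1-h\lambda)|y|^q$, and apply Young's inequality to the middle term. $\square$

**Proposition 3.** *Assume $(N_p)$ and let $Z$ be $\lambda$-damped, with $0<\lambda\le G$ fixed. Then, uniformly in $n$ and $\rho>0$,*
$$
P\big(\max_{t\le n}|Z_t|>\rho\big)\lesssim hn(\varepsilon/\rho)^p.
$$
*If $\xi$ is sub-Gaussian and $hn$ is bounded, this probability is $\lesssim e^{-c\rho^2/\varepsilon^2}$.*

**Proof.** By Proposition 2, $|Z_t|^p-cht\varepsilon^p$ is a supermartingale. Optional stopping gives the first bound.

Suppose $Ee^{\langle w,\xi\rangle}\le e^{s|w|^2/2}$ for all $w$, and put $\vartheta=\lambda/(2s\varepsilon^2)$. The identity $e^{\vartheta|w|^2}=Ee^{\sqrt{2\vartheta}\langle N,w\rangle}$ gives
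$$
Ee^{\vartheta|z+\zeta_0|^2}\le Ee^{\sqrt{2\vartheta}\langle N,z\rangle+h\lambda|N|^2/2}=(1-h\lambda)^{-d/2}e^{\vartheta|z|^2/(1-h\lambda)} .
$$
So $(1-h\lambda)^{dt/2}e^{\vartheta|Z_t|^2}$ is a supermartingale, and the second bound follows. $\square$

**Proof of Theorem 1.** (a) With the stated probability, $|H[t]|\le(1-\theta)G\nu\bar u_\theta(0)^{-\beta}$ for all $t<n$. Suppose this holds and $r_t>\nu$ for all $t\le n$.

We show $r_t\le P_t$ by induction. If this holds up to $t<n$, Proposition 1 with $\eta=0$ gives $u_t\le\bar u_\theta(0)$. Hence $|H[t]|\le(1-\theta)\lambda_tr_t$, and $r_{t+1}\le(1-\theta h\lambda_t)r_t\le P_{t+1}$. Thus $P_n>\nu$, and Proposition 1 yields $hn<\mathcal T_\theta$, a contradiction.

(b) Take $\theta=1$, so that $|D_t|\le P_t$. Put $n=\lceil T/h\rceil$, $\hat u=\bar u_1(0)+1$ and $\hat\lambda=G\hat u^{-\beta}$. For a small fixed $\eta>0$,
$$
\bar u_{1,\omega}(0)\le\hat u,\qquad \frac1G\int_{\nu-\eta}^{r_0}\bar u_{1,\omega}(r)^\beta\,\frac{dr}r<T.\tag{4}
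$$
Suppose the $\hat\lambda$-damped version of $Z$ has norm at most $\eta$ up to step $n$. By induction and Proposition 1, it equals $Z$, and $u_t\le\hat u$ and $r_t\le P_t+\eta$ for $t\le n$. By (4), $P_t<\nu-\eta$ once $ht\ge T$. Hence $r_n\le\nu$. Proposition 3 bounds the exceptional probability. $\square$

### 2.4 Proof of Theorem 2

We first let the system settle.

**Proposition 4.** *Under the hypotheses of Theorem 1(b), let $n_1=\lceil\ell^2/h\rceil$. W.h.p., for all $t\le n_1$,*
$$
u_t\le\hat u,\qquad r_t\le r_0e^{-\hat\lambda ht}+\varepsilon\ell^2,\qquad\text{and}\quad r_t\le\nu\ \text{ if }ht\ge T .
$$

**Proof.** Repeat the last argument with $n=n_1$ and $\eta=\varepsilon\ell^2$. Now $\omega\to0$, so (4) holds. The exceptional probability is $\lesssim\ell^{2-2p}$. $\square$

In the rest of this section we condition on the past at step $n_1$, on this event, and restart the clock. We call this a *settled start*. After the shift, $r_0\le2\varepsilon\ell^2$ and $u_0\le\hat u$, and $\tau$ is the first time $ht$ with $r_t>\nu$. The shift by about $\ell^2$ is negligible on all the time scales below.

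The next proposition identifies how much damping keeps the population nearly emergent.

**Proposition 5.** *Assume $(N_p)$ and a settled start. Fix $A>0$ and $2\le m<\min\{p,\,2+A\nu^2\}$. W.h.p., $r_t\le\nu$ for every $t\le\varepsilon^{-m}/h$ such that $1+|x[s]|\le U_A$ for all $s<t$.*

**Proof.** Put $\lambda=GU_A^{-\beta}=A\varepsilon^2\ell$. Choose $\rho<\nu$ and $0<\eta<1$ with $m<2+(1-\eta)A\rho^2$. Since $|D_t|\le r_0=o(1)$, it suffices to show that a $\lambda$-damped $Z$ satisfies $|Z_t|\le\rho$ for $ht\le\varepsilon^{-m}$ w.h.p.

Replace $\zeta_t$ by $\tilde\zeta_t=\zeta_t\mathbf 1\{|\zeta_t|\le\ell^{-2}\}$, keeping the same $S_t$. As $E|\zeta_t|^p\lesssim h\varepsilon^p$, this changes $Z$ on our horizon with probability $\lesssim\varepsilon^{p-m}\ell^{2p}=o(1)$. Moreover,
$$
|E\tilde\zeta_t|\le\ell^{2p-2}E|\zeta_t|^p=o(h\varepsilon^2),\qquad E\langle z,\tilde\zeta_t\rangle^2\le h\varepsilon^2|z|^2 .
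$$

Let $\vartheta=(1-\eta)\lambda/\varepsilon^2=(1-\eta)A\ell$. For $|z|\le\rho$, the variable $\Xi=\vartheta(2\langle z,\tilde\zeta_t\rangle+|\tilde\zeta_t|^2)$ is $O(1/\ell)$. Therefore
$$
Ee^{\Xi}\le1+E\Xi+(\tfrac12+o(1))E\Xi^2\le1+ch\lambda+(2+\eta)\vartheta^2h\varepsilon^2|z|^2\le e^{ch\lambda+(2-\eta)h\lambda\vartheta|z|^2}.
$$
Take $z=S_tZ_t$, and note that $(1-h\lambda)^2(1+(2-\eta)h\lambda)\le1-\eta h\lambda/2$. As long as $|Z_t|\le\rho$,
$$
E\big[e^{\vartheta|Z_{t+1}|^2}\,\big|\,\text{past}\big]\le e^{\vartheta|Z_t|^2}e^{h\lambda(c-\eta\vartheta|Z_t|^2/2)}\le e^{\vartheta|Z_t|^2}+c'h\lambda .
$$
For the last inequality, distinguish whether $\vartheta|Z_t|^2$ exceeds $2c/\eta$. By optional stopping, the probability that $|Z_t|$ exceeds $\rho$ on our horizon is at most
$$
(1+c'\lambda\varepsilon^{-m})e^{-\vartheta\rho^2}\lesssim\ell\,\varepsilon^{2-m+(1-\eta)A\rho^2}\to0.\qquad\square
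$$

It remains to control the growth of $u_t$. Put $\Psi(u)=\int_1^us^{\chi-1}ds$. Since $\chi=\beta(\Gamma-\delta)/2$, direct integration gives, for each fixed $A$,
$$
\mathcal L\asymp\max\{\varepsilon^{-2},\ \varepsilon^{-\delta}\Psi(U_A)\}.\tag{5}
$$

**Proposition 6.** *Let $q=\max\{2,\delta\}$. Assume $(N_q)$ and a settled start. Then, for all $n$,*
$$
E[\Psi(u_n)-\Psi(u_0)]\lesssim\varepsilon^\delta(hn+\ell^{2q}).
$$

**Proof.** Put $w_t=r_t\sqrt{\lambda_t}/\varepsilon$ and $f_t=\lambda_t^{q/2-1}(r_t/\varepsilon)^q$. Since $\lambda_{t+1}\le\lambda_t$, Proposition 2 gives
$$
E[f_{t+1}\mid\text{past}]\le f_t-\tfrac12hw_t^q+ch.
$$
Thus $E\sum_{t<n}hw_t^q\lesssim hn+\ell^{2q}$. As $\Psi$ is concave,
$$
\Psi(u_{t+1})-\Psi(u_t)\le hCu_t^{-\beta\delta/2}r_t^\delta=hCG^{-\delta/2}\varepsilon^\delta w_t^\delta .
$$
Sum, and use $w_t^\delta\le1+w_t^q$. $\square$

For the sharp constant we show that no choice of the $S_t$ can raise the time average of $|Z_t|^\delta$ above its Gaussian value. The proof combines two standard devices, a Poisson equation and Lindeberg replacement. We also use a case of Anderson's inequality [2]:
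$$
\text{for every }\rho>0,\quad P(|z+N|\le\rho)\ \text{ is a non-increasing function of }|z|.\tag{6}
$$

**Proposition 7.** *Assume $(N_p)$ with $p>\max\{2,\delta\}$ and $\operatorname{Cov}\xi=I$. Let $Z$ be $\lambda$-damped, with $h\lambda\to0$ and $nh\lambda\to\infty$, and put $v=\varepsilon^2/(2\lambda)$. For each $\eta>0$, w.h.p.*
$$
\frac1n\sum_{t<n}|Z_t|^\delta\le(1+\eta)g_\delta v^{\delta/2}.
$$

**Proof.** Put $s=h\lambda$ and $W_t=Z_t/\sqrt v$, so that $W_{t+1}=S_tW_t+\sqrt{2s}\,\xi_t$. Proposition 2 gives $\sup_tE|W_t|^p\lesssim1$. Hence the terms with $|W_t|>R$ contribute $O(R^{\delta-p})$ to the mean of $n^{-1}\sum|W_t|^\delta$.

The function $\min\{|w|,R\}^\delta$ is a uniform limit of smooth radial functions $\psi$ that are non-decreasing in $|w|$ and constant outside a ball. It therefore suffices to prove, for such a $\psi$, that
$$
\frac1n\sum_{t<n}\psi(W_t)\le E\psi(N)+o(1)\quad\text{in probability.}
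$$

Let $Q\psi(w)=E\psi((1-s)w+\sqrt{2s}N)$. The invariant law $\pi$ of $Q$ is centred Gaussian with covariance $(1-s/2)^{-1}I$, so $\pi\psi\to E\psi(N)$. Define
$$
f=s\sum_{j\ge0}(Q^j\psi-\pi\psi),\qquad\text{so that}\qquad Qf-f=s(\pi\psi-\psi).
$$
The series converges because $|Q^j\psi(w)-\pi\psi|\lesssim(1-s)^j(1+|w|)$. The derivatives of $Q^j\psi$ of orders $1,2,3$ are $O((1-s)^j)$, so those of $f$ are bounded uniformly in $s$. By (6), $f$ is radial and non-decreasing in $|w|$.

The first two moments of $\xi$ and $N$ agree. So for $|z|\le(1-s)|w|$, Taylor's formula and (6) give
$$
Ef(z+\sqrt{2s}\,\xi)=Ef(z+\sqrt{2s}N)+O(s^{\min\{p,3\}/2})\le Qf(w)+o(s),
$$
uniformly in $z$ and $w$. Summing along the trajectory,
$$
s\sum_{t<n}\psi(W_t)\le ns(\pi\psi+o(1))+f(0)-f(W_n)+\mathcal M_n,
$$
where $\mathcal M_n$ is the martingale part of $f(W_n)$. Since $f$ is Lipschitz, $E\mathcal M_n^2\lesssim ns$. Also $f(W_n)\ge f(0)$. Divide by $ns\to\infty$. $\square$

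**Proof of Theorem 2.** (a) The process $r_t^2-d\varepsilon^2ht$ is a supermartingale, so
$$
P(\tau\le\theta\mathcal L)\lesssim\theta\mathcal L\varepsilon^2+o(1).
$$
Next take $m\in(\Lambda,p)$ and $A$ with $2+A\nu^2>m$. By Proposition 5, outside an event of probability $o(1)$, $\tau\le\theta\mathcal L$ forces $u_{\lfloor\theta\mathcal L/h\rfloor}>U_A$. Since $\Psi(U_A)-\Psi(\hat u)\asymp\Psi(U_A)\gtrsim1$, Proposition 6 and Markov's inequality give
$$
P(\tau\le\theta\mathcal L)\lesssim\theta\mathcal L\varepsilon^\delta/\Psi(U_A)+o(1).
$$
Take the better of the two bounds and use (5).

(b) Fix a small $\eta>0$ and a grid $0<\alpha_0<\dots<\alpha_l<1$. Let $t_j$ be the first step with $u_t\ge\alpha_jU_*$. We have $\alpha_lU_*=U_A$ with $2+A\nu^2>\Gamma$, so Proposition 5 applies with some $m>\Gamma$. Outside an event of probability $o(1)$, $\tau\le\mathcal L_*$ therefore implies $ht_l<\tau$. In that case $r_t\le\nu$ for $t\le t_l$, and (2) gives
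$$
u_{t_j}=(\alpha_j+o(1))U_*\qquad(0\le j\le l).\tag{7}
$$

Fix $j<l$. For $t_j\le t<t_{j+1}$ we have $\lambda_t\ge\lambda:=G(\alpha_{j+1}U_*)^{-\beta}$. With $v=\varepsilon^2/(2\lambda)$, put
$$
s_j=\frac{(\alpha_{j+1}-\alpha_j)U_*}{C(\alpha_{j+1}U_*)^\gamma g_\delta v^{\delta/2}}=\chi\alpha_{j+1}^{\chi-1}(\alpha_{j+1}-\alpha_j)\mathcal L_*,\qquad n=\Big\lfloor\frac{(1-\eta)s_j}h\Big\rfloor .
$$
Then $h\lambda\to0$, and $nh\lambda\to\infty$ because $\Gamma>2$.

Start the splitting (3) at $t_j$, and apply Proposition 7, with $\eta/4$, to the $\lambda$-damped version of $Z$. Up to step $t_{j+1}$, the other part satisfies
$$
h\sum|D_t|^\delta\lesssim1/\lambda\asymp U_*^\beta=o(U_*^{1-\gamma}),
$$
again because $\Gamma>2$. Also $|D+Z|^\delta\le(1+\eta/4)|Z|^\delta+c_\eta|D|^\delta$. Outside an event of probability $o(1)$, the inequality $t_{j+1}\le t_j+n$ would therefore give
$$
u_{t_{j+1}}-u_{t_j}\le(1-\eta/2+o(1))(\alpha_{j+1}-\alpha_j)U_*,
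$$
contradicting (7).

Hence, w.h.p., either $\tau>\mathcal L_*$ or $\tau\ge(1-\eta)\sum_js_j$. The sum $\sum_js_j/\mathcal L_*$ is a Riemann sum for $\alpha_l^\chi-\alpha_0^\chi$. A suitable grid and $\eta$ make $(1-\eta)\sum_js_j>\theta\mathcal L_*$.

(c) Before the clock is shifted, Proposition 4 shows that w.h.p. $u_{n_1}-u_t\lesssim e^{-\delta\hat\lambda ht}+o(1)$ for $t\le n_1$. So $u_{n_1}-u_t\le\mu/2$ for $ht\ge T_\mu$, if $T_\mu$ is large. After the shift, $\Psi(u_0+\mu/2)-\Psi(u_0)\gtrsim1$. By Proposition 6, $u$ gains more than $\mu/2$ in time $\theta\varepsilon^{-\delta}$ with probability at most $c\theta+o(1)$. $\square$

### 2.5 Proof of Theorem 3

In the extremal system, $u_t=1+x[t]$ and $S_t=(1-h\lambda_t)I$.

**Proposition 8.** *Start at a finite stopping time of $(u_t,r_t)$ at which $u_t\ge u\ge1$. Put $\lambda=Gu^{-\beta}$ and $v=\varepsilon^2/(2\lambda)$. Let $\tau_\Theta$ be the further time needed for $h\sum r_t^\delta$ to exceed $\Theta$. The following hold uniformly in $u$ and $\Theta$.*

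*(i) $E\tau_\Theta\lesssim\lambda^{-1}+\Theta v^{-\delta/2}$.*

*(ii) If $\lambda\Theta v^{-\delta/2}\to\infty$ and $\eta>0$, then $\tau_\Theta\le(1+\eta)\Theta/(g_\delta v^{\delta/2})$ w.h.p.*

*(iii) For each $M\ge1$, the expected further time until $r_t>\nu$ is at most*
$$
\frac{M+1}{\lambda\,P\big(v(1-e^{-2M})|N|^2>\nu^2\big)}.
$$

**Proof.** Let $\mathcal Q(s,\cdot)$ be the quantile function of $|se+\varepsilon\sqrt hN|$, for a unit vector $e$. By (6) it is non-decreasing in $s\ge0$. The chain $(u_t,r_t)$ can be realized through (2) and $r_{t+1}=\mathcal Q((1-h\lambda_t)r_t,\upsilon_t)$, with independent uniform variables $\upsilon_t$.

Cut time into blocks of $n=\lceil M/(h\lambda)\rceil$ steps. Then $n\ge M$ and $M/\lambda\le hn\le(M+1)/\lambda$. In each block, run the same recursion from $0$ with $\lambda$ in place of $\lambda_t\le\lambda$. This bounds $r_t$ from below by independent copies of $(|Y_j|)_{j\le n}$, where $Y_0=0$ and $Y_{j+1}=(1-h\lambda)Y_j+\zeta_j$. The vector $Y_j$ is centred Gaussian with covariance $v_jI$, and
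$$
v(1-e^{-2Mj/n})\le v_j\le2v .
$$
Looking at the ends of the blocks proves (iii).

The block sums $\Sigma=h\sum_{j<n}|Y_j|^\delta$ satisfy
$$
E\Sigma\ge(1-\eta_M)\,hn\,g_\delta v^{\delta/2},\qquad E\Sigma^2\lesssim(hn)^2v^\delta,
$$
where $\eta_M\to0$ as $M\to\infty$. Fix $M$ large. By the Paley–Zygmund inequality, each block contributes at least $cv^{\delta/2}/\lambda$ with probability at least $c$, which proves (i). In (ii) the number of blocks tends to infinity, and Chebyshev's inequality gives the claim. $\square$

**Proof of Theorem 3.** To take $u_t$ from level $u$ to level $2u$, it suffices to accumulate $\Theta=u^{1-\gamma}/C$. Summing (i) over dyadic levels, we get for $U\ge b$
$$
E[\text{time until }u_t\ge U]\lesssim U^\beta+\varepsilon^{-\delta}\Psi(2U).\tag{8}
$$

(a) Suppose first that $\Gamma\le\max\{2,\delta\}$, and take $U=\varepsilon^{-2/\beta}$. The term $\varepsilon^{-\delta}\Psi(2U)$ has order $\varepsilon^{-\Gamma}$, $\varepsilon^{-\delta}\ell$ or $\varepsilon^{-\delta}$ according as $\Gamma>\delta$, $\Gamma=\delta$ or $\Gamma<\delta$. So (8) is $\lesssim\mathcal L$. At this level $v=1/(2G)$. By (iii), once this level and time $T$ have been reached, exit takes expected time $\lesssim\varepsilon^{-2}$.

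Now suppose $\Gamma>\max\{2,\delta\}$, and take $U=\alpha U_*$ with $\alpha>1$ fixed. Again (8) is $\lesssim\mathcal L$. At this level $\nu^2/(2v)=\alpha^{-\beta}(\Gamma-2)\ell$. By (iii) with $M$ large, the expected further time until exit is at most
$$
\varepsilon^{-2-\alpha^{-\beta}(\Gamma-2)/(1-e^{-2M})-o(1)}=o(\mathcal L_*).\tag{9}
$$

(b) Fix $\eta>0$ and a grid $0<\alpha_0<\dots<\alpha_l$ with $\alpha_l>1$. By (8), the level $\alpha_0U_*$ is reached by time $\eta\mathcal L_*$, except with probability $c\alpha_0^\chi/\eta+o(1)$. Here $c$ depends on neither the grid nor $\eta$.

Apply (ii) with $u=\alpha_jU_*$ and $\Theta=(\alpha_{j+1}-\alpha_j)U_*/(Cu^\gamma)$. W.h.p., the passage from $\alpha_jU_*$ to $\alpha_{j+1}U_*$ takes time at most $(1+\eta)\chi\alpha_j^{\chi-1}(\alpha_{j+1}-\alpha_j)\mathcal L_*$. Together with (9), a fine grid gives
$$
P\big(\tau>((1+\eta)\alpha_l^\chi+3\eta)\mathcal L_*\big)\le c\alpha_0^\chi/\eta+o(1).
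$$
Let $\alpha_0\to0$, and then $\alpha_l\to1$ and $\eta\to0$. Theorem 2(b) supplies the matching lower bound.

(c) Apply (i) with $u=1$ and $\Theta=\mu/C$.

(d) The process $|Z_t|^2-d\varepsilon^2ht$ is a supermartingale, so $Z\to0$ in probability, uniformly on bounded time intervals. Let $n=\lceil T/h\rceil$, and shift the mean of $H[0],\dots,H[n-1]$ to $Gy[0]$. Then $y[t]=\rho_ty[0]+Z_t$, where $Z$ is driven by the centred noise, $\rho_0=1$, and
$$
\rho_{t+1}=(1-h\lambda_t)\rho_t+hG\ge1 .
$$
So the event in (d) has probability at least $1/2$ under the shifted law. The density of that law has second moment $\exp(hnG^2r_0^2/\varepsilon^2)$. The Cauchy–Schwarz inequality finishes the proof.

(e) With $\theta=1$ we have $|D_t|=P_t$, so $|r_t-P_t|\le|Z_t|$. Thus $(u_t,P_t)$ is an Euler scheme, with a perturbation vanishing in probability, for
$$
u'=Cu^\gamma r^\delta,\qquad r'=-Gu^{-\beta}r .
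$$
The field is smooth for $u,r>0$, so $(u_t,r_t)$ converges to the solution on bounded time intervals. The equations conserve $\Phi(u)+Cr^\delta/(\delta G)$. Under $(B_1)$ we get $u=\bar u_1(r)$, and the strictly decreasing function $r$ reaches $\nu$ at time $\mathcal T_1$. Under the reversed inequality, $r^\delta\ge r_0^\delta-\delta G\Phi(\infty)/C>0$ at all times. $\square$

## 3. Emergence in flocks

### 3.1 Model setup

We turn to the model of [4]. Let $k\ge2$ and $X=\widetilde Y=\{x\in(\mathbb R^3)^k:\sum_ix_i=0\}$, with the Euclidean norm. Take
$$
J(x,y)=y,\qquad S(x)=I-hL_x,\qquad (L_xy)_i=\sum_ja_{ij}(y_i-y_j),\qquad a_{ij}=\frac K{(1+|x_i-x_j|)^\beta},
$$
where $K>0$. Throughout this section $0<\beta<1$ and $h_0kK\le1/8$.

We have $\langle y,L_xy\rangle=\sum_{i<j}a_{ij}|y_i-y_j|^2$ and $\sum_{i<j}|y_i-y_j|^2=k|y|^2$. Hence $|L_x|\le kK$. The least eigenvalue $\phi_x$ of $L_x$ has multiplicity at least $3$, and
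$$
kK(1+\sqrt2|x|)^{-\beta}\le\phi_x\lesssim(1+|x|)^{-\beta}.
$$
The upper bound follows by using $x$ as a test vector. Thus (1) holds with $C=\delta=1$, $\gamma=0$ and $G=2^{-\beta/2}kK$, and $(B_1)$ holds for every initial state.

### 3.2 Main result

Put $\mathcal L_f=\varepsilon^{2-4/\beta}\ell^{2-2/\beta}$. For fixed $A$ we have $\mathcal L_f\asymp\varepsilon^{-2}U_A^{2-2\beta}$.

**Theorem 4.** *For the flock above, fix $T>\mathcal T_1$ and $0<\theta<1$. The following hold with $c$ independent of $\theta$.*

*(a) Under $(N_p)$ with $p>4/\beta-2$, we have $P(\tau\le\theta\mathcal L_f)\le c\theta+o(1)$.*

*(b) If $\xi$ is standard Gaussian, then $P(\tau\ge\mathcal L_f/\theta)\le c\theta+o(1)$.*

The exponent $4/\beta-2$ exceeds the worst-case exponent $2/\beta$ of the class. The gain comes from cancellation among the displacements $hy[t]$, which (1) does not record.

### 3.3 Proof of Theorem 4

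We capture the cancellation by a discrete form of the classical virial identity. Let
$$
V(x)=\sum_{i<j}\int_0^{|x_i-x_j|}\frac{Ks\,ds}{(1+s)^\beta},\qquad \mathcal V(x,y)=V(x)+\langle x,y\rangle .
$$
Then $\nabla V(x)=L_xx$ and $0\le\nabla^2V\le kK$. Moreover,
$$
V(x)\ge\tfrac12\langle x,L_xx\rangle\ge\tfrac12\phi_x|x|^2,\qquad 1+V(x)\asymp(1+|x|)^{2-\beta}.\tag{10}
$$
Write $x'=x+hy$ and $z=(I-hL_x)y$ for a noiseless step. Expanding,
$$
\mathcal V(x',z)-\mathcal V(x,y)=\big[V(x')-V(x)-h\langle L_xx,y\rangle\big]+h|y|^2-h^2\langle y,L_xy\rangle .
$$
Consequently
$$
\tfrac78h|y|^2\le\mathcal V(x',z)-\mathcal V(x,y)\le2h|y|^2.\tag{11}
$$

This suffices for (a). For (b) we must show that the flock really spreads. We add correctors to $\mathcal V$, in the spirit of the perturbed test function method [11].

**Proposition 9.** *Let $\zeta=\varepsilon\sqrt h\,N\,\mathbf 1\{|N|\le(\varepsilon\sqrt h)^{-1/2}\}$ and $\varpi=\beta/(2-\beta)$. There are constants $B,M$ such that*
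$$
\mathcal N(x,y)=M+\mathcal V(x,y)+\tfrac38\langle y,L_x^{-1}y\rangle-B|y|^4
$$
*satisfies $\mathcal N\asymp(1+|x|)^{2-\beta}$ for $|y|\le\nu+1$. Moreover, for $|y|\le\nu$ and small $\varepsilon$,*
$$
E\,\mathcal N(x',z+\zeta)^{1-\varpi}\ge\mathcal N(x,y)^{1-\varpi}+ch\varepsilon^2 .
$$

**Proof.** We choose $B$ first and $M$ afterwards. The first claim follows from (10) for large $M$, since $2-\beta>1$ and $|L_x^{-1}|\lesssim(1+|x|)^\beta$.

Let $|y|\le\nu$, and put
$$
\Delta_0=\mathcal N(x',z)-\mathcal N(x,y),\qquad \Delta_1=\mathcal N(x',z+\zeta)-\mathcal N(x',z).
$$
Neither depends on $M$.

*Step 1: the noiseless increment.* Let $f=L_x^{-1}z$. We claim that $a_{ij}|f_i-f_j|\lesssim|z|$. Work in one spatial coordinate, suppose $f_i>f_j$, and let $\mathcal I=\{l:f_l\ge f_i\}$. Then
$$
\sum_{l\in\mathcal I}z_l=\sum_{l\in\mathcal I,\ m\notin\mathcal I}a_{lm}(f_l-f_m)\ge a_{ij}(f_i-f_j),
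$$
which proves the claim. The same holds for $f'=L_{x'}^{-1}z$ and the weights $a'_{ij}$ at $x'$. Now
$$
\mathcal E:=\langle z,(L_{x'}^{-1}-L_x^{-1})z\rangle=\sum_{i<j}(a_{ij}-a'_{ij})\langle f'_i-f'_j,f_i-f_j\rangle .
$$
Since $h|y|$ is bounded, the claim gives
$$
|\mathcal E|\lesssim|y|^2\sum_{i<j}\Big|\frac1{a'_{ij}}-\frac1{a_{ij}}\Big|\lesssim h|y|^2\sum_{i<j}\frac{|y_i-y_j|}{(1+|x_i-x_j|)^{1-\beta}} .
$$
For any $\eta>0$, each summand on the right is at most $\eta+c_\eta a_{ij}|y_i-y_j|^2$. For distant pairs this holds because $|y|\le\nu$ and $\beta<1$. For the other pairs it holds because $a_{ij}$ is bounded below. So we can fix $B$ with
$$
|\mathcal E|\le\tfrac1{16}h|y|^2+Bh|y|^2\langle y,L_xy\rangle .
$$
Next, $|z|^2\le|y|^2-h\langle y,L_xy\rangle$, and so $|y|^4-|z|^4\ge h|y|^2\langle y,L_xy\rangle$. Also
$$
\langle z,L_x^{-1}z\rangle-\langle y,L_x^{-1}y\rangle=-2h|y|^2+h^2\langle y,L_xy\rangle .
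$$
Combining these with (11),
$$
\tfrac1{16}h|y|^2\le\Delta_0\lesssim h|y|^2.\tag{12}
$$

*Step 2: the noise.* Write $\phi=\phi_{x'}$ and $\mathcal N=\mathcal N(x,y)$, and set $\eta=1/100$. The vector $\zeta$ is symmetric, $|\zeta|=o(1)$, and $\operatorname{Cov}\zeta=(1-o(1))h\varepsilon^2I$. Since $\operatorname{tr}L_{x'}^{-1}\ge3/\phi$ and $E|z+\zeta|^4-|z|^4\lesssim h\varepsilon^2|y|^2+h^2\varepsilon^4$,
$$
E\Delta_1\ge\big(\tfrac98-o(1)\big)\frac{h\varepsilon^2}\phi-o(1)\,h|y|^2.\tag{13}
$$
Also $|\Delta_1-\langle x',\zeta\rangle|\lesssim(1+|x'|)^\beta|\zeta|$. By (10) and $\beta<1$,
$$
E\Delta_1^2\le h\varepsilon^2\big((1+\eta)|x'|^2+c\big)\le\frac{h\varepsilon^2}\phi\big(2(1+\eta)V(x')+c\big).
$$
For large $M$ we have $\mathcal N\ge M+V(x')-c(1+|x'|)\ge(1-\eta)V(x')+M/2$. Therefore, for large $M$ and small $\varepsilon$,
$$
E\Delta_1^2\le\frac{2(1+\eta)}{1-\eta}\,\frac{h\varepsilon^2}\phi\,\mathcal N,\qquad |\Delta_0|+|\Delta_1|\le\eta\mathcal N.\tag{14}
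$$

*Step 3: the power.* With $\Delta=\Delta_0+\Delta_1$, Taylor's formula and $0<\varpi<1$ give
$$
(\mathcal N+\Delta)^{1-\varpi}-\mathcal N^{1-\varpi}\ge(1-\varpi)\mathcal N^{-\varpi}\Big[\Delta-\frac{\Delta^2}{2(1-\eta)^2\mathcal N}\Big].
$$
Use $\Delta^2\le(1+\eta)\Delta_1^2+(1+1/\eta)\Delta_0^2$ and (12)–(14). For large $M$ and small $\varepsilon$, the mean of the bracket is at least
$$
h|y|^2\Big(\frac1{16}-\frac cM-o(1)\Big)+\frac{h\varepsilon^2}\phi\Big(\frac98-\frac{(1+\eta)^2}{(1-\eta)^3}-o(1)\Big)\ge\frac{h\varepsilon^2}{16\phi}.
$$
Finally, $\mathcal N^{-\varpi}\asymp(1+|x|)^{-\beta}\asymp\phi$. $\square$

**Proof of Theorem 4.** By Proposition 4 we may assume a settled start. Write $U=U_A$, with $A$ to be chosen. Let $t_*$ be the first step with $1+|x[t]|>U$ or $r_t>\nu$.

(a) Take $m\in(4/\beta-2,p)$ and $A$ with $2+A\nu^2>m$. Put $n=\lfloor\theta\mathcal L_f/h\rfloor$ and $\bar t=\min\{t_*,n\}$. Proposition 2, with $q=2$ and $\lambda=GU^{-\beta}$, gives
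$$
E\sum_{t<\bar t}hr_t^2\lesssim U^\beta(1+hn\varepsilon^2).
$$
The noise enters $\mathcal V$ linearly and is centred. So by (11), $E\mathcal V(x[\bar t],y[\bar t])$ has the same upper bound.

At step $\bar t$ we have $|x[\bar t]|\lesssim U$ and $r_{\bar t}\le\nu+\max_{t<n}|\zeta_t|$. Also $E\max_{t<n}|\zeta_t|^p\lesssim hn\varepsilon^p=o(1)$. Hence $EV(x[\bar t])\lesssim U+hn\varepsilon^2U^\beta$, and by (10),
$$
P(1+|x[\bar t]|>U)\lesssim U^{\beta-1}+hn\varepsilon^2U^{2\beta-2}\lesssim o(1)+\theta .
$$
By Proposition 5, $P(r_{\bar t}>\nu)=o(1)$. If $\tau\le\theta\mathcal L_f$, one of these two events occurs.

(b) First truncate the noise as in Proposition 9. Optional stopping gives $\varepsilon^2E[ht_*]\lesssim U^{(2-\beta)(1-\varpi)}=U^{2-2\beta}$. For any fixed $m$, the truncation changes the noise before time $\varepsilon^{-m}$ with probability $\lesssim\varepsilon^{-m}h^{-1}(\varepsilon\sqrt h)^{m+2}=o(1)$. So, for the original system and fixed $A$,
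$$
P\big(ht_*>\mathcal L_f/(2\theta)\big)\le c\theta+o(1).
$$

It remains to choose $A$ so that exit follows w.h.p. within time $o(\mathcal L_f)$ once $1+|x[t_*]|>U$. After $t_*$, consider $\lfloor U^{1-\beta}/(4\nu)\rfloor$ blocks of $n=\lceil U^\beta/h\rceil$ steps. Their total duration is at most $U/(2\nu)=o(\mathcal L_f)$. As long as $r_t\le\nu$ during these blocks, $|x[t]|\ge U/3$.

Consider the start of a block before exit. Two birds are then at distance $\gtrsim U$. Project the flock onto the line through them and cut at the largest gap. This splits it into two nonempty groups at distance $\gtrsim U$. Choose a unit vector $e\in\widetilde Y$ that is constant on each group.

If $r_t\le\nu$ throughout the block, the birds move by $O(U^\beta)=o(U)$, so $|L_{x[t]}e|\lesssim U^{-\beta}$ throughout. Summing the equation for $\langle e,y[t]\rangle$ over the block then gives
$$
\Big|\sum_t\langle e,\zeta_t\rangle\Big|\le2\nu+hn\nu\max_t|L_{x[t]}e|\le c_1,
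$$
where $c_1$ does not depend on $A$.

Given the past at the start of the block, this sum is centred Gaussian with variance $hn\varepsilon^2\ge G/(A\ell)$. So each block produces an exit with conditional probability at least $\varepsilon^{Ac_1^2/(2G)+o(1)}$. There are $\varepsilon^{-2(1-\beta)/\beta+o(1)}$ blocks. Any $A$ with $Ac_1^2/(2G)<2(1-\beta)/\beta$ therefore gives exit w.h.p. $\square$

## 4. Conclusion

For the system I(D) with $\beta>0$, initial states satisfying $(B_1)$, and small centred noise with more than $\Lambda$ moments, nearly-emergence holds over a whole time window. Its length is at least of order $\mathcal L$, and this order is optimal over the class. When $\Gamma>\max\{2,\delta\}$ and the noise is isotropic, the optimal length is $(1+o(1))\mathcal L_*$. For Gaussian flocks with $0<\beta<1$ and a small time step, the order is $\mathcal L_f$.

We have not determined a limit law for $\tau/\mathcal L_f$, nor the exact lifetime of flocks with $\beta\ge1$. The system II(D) and the continuous-time systems of [12] are not treated here.
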